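# The price of one covariate in high-dimensional Cholesky covariance regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariate-dependent Cholesky decomposition of Kim and Zhang (2026) comes with a squared error rate $\Psi/n$, where $\Psi=s_g\log(eq/s_g)+s\log(ep)$ for $p$ responses, $q$ covariates, $s$ nonzero coefficients and $s_g$ effective covariates. The rate is stated under bounded eigenvalues of the covariance of the responses. We show that no estimator attains it when this means the marginal covariance, and we find the rate that replaces it.

Let the responses have variance at most one, and let the errors be conditionally independent and sub-Gaussian with variance at least $1/\rho$, where $\rho>1$. For standardized, well-conditioned Gaussian covariates, large $s$, $p\ge s^2$ and $n\gtrsim s\Psi$, the minimax squared error at confidence $1-e^{-\Psi}$ has exact order $\rho^{\sqrt{2s}}\,\Psi/n$. If the coefficients are bounded by one, the exact order is $s\Psi/n$. In the unbounded case with $\log(pq)=n^{o(1)}$, uniformly consistent estimation breaks down at $s\sim\frac12(\log_\rho n)^2$.

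The lower bounds behind these rates use one effective covariate, Gaussian errors and an identity marginal covariance, and they also hold for binary covariates. The examples come from feedback coding, and a new inequality for sparse Cholesky factors shows that they are extremal.

## 1 Introduction

Covariance matrices that vary with subject-level covariates are needed in genetics and neuroscience, and keeping them positive definite is a basic modeling difficulty. Kim and Zhang (2026) resolve it by letting the factor in the modified Cholesky decomposition (Pourahmadi, 1999) depend linearly on the covariates. Estimation then reduces to a sequence of regressions on products of responses and covariates. Their Theorem 1 states the rate $\Psi/n$ for a sparse group lasso. It allows $s=o(n^{1/6})$ and assumes that the covariance matrices of the covariates and of the responses have bounded eigenvalues.

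Rates of this form are well understood for well-conditioned designs. Cai, Zhang and Zhou (2022) give matching upper and lower bounds for simultaneously sparse linear regression. Zhang and Li (2023, 2025) obtain such upper bounds for Gaussian graphical regression with bounded covariates. In Zhang and Li (2023), the eigenvalue condition concerns the conditional covariance of each subject. Kim and Zhang (2026) allow unbounded covariates and place the condition on $\mathrm{Cov}(y_i)$, a notation distinct from their $\mathrm{Cov}(y\mid x)$. The difference matters: with Gaussian covariates, a uniform bound on the conditional eigenvalues would force every covariate effect on the Cholesky factor to vanish.

Ill-conditioning of triangular systems has a separate literature. Kahan (1966) gave triangular matrices that are much closer to singular than their diagonals suggest. Shah and Urschel (2026) study entry growth in Gaussian elimination under row and column sparsity. Closest to our question, Daskalakis, Kandiros and Yao (2025) show that Gaussian directed graphical models with bounded variances can have polynomially large condition numbers, and that the column norms of the coefficient matrix govern graph recovery. These works have no covariates, and in that case an eigenvalue condition on the covariance simply excludes the difficulty.

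In this paper, we show that one covariate lets the difficulty pass through the marginal condition, and we determine how large it can be. The responses can be exactly uncorrelated while one interaction term is almost a linear combination of them. The mechanism is the feedback code of Schalkwijk and Kailath (1966), in the linear estimation form that goes back to Elias (1956); see Gallager and Nakiboğlu (2010). The code is theirs. What we add is its use as a least favorable covariance model, two versions with bounded coefficients, and a converse. The converse shows that, for Gaussian covariates, no arrangement of $s$ coefficients does worse by more than a constant factor.

Section 2 describes the model and the feedback construction. Section 3 defines the estimator and the minimax criterion, and Section 4 states the results. Section 5 gives a numerical example, and Section 6 discusses what remains open. All proofs are in the Supplementary Materials that follow.

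## 2 Modified Cholesky Decomposition with Covariates and Feedback

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and the largest absolute entry is $\|\cdot\|_\infty$. For covariates $x\in\mathbb R^q$, put $x_0=1$ and $\tilde x=(x_0,x_1,\ldots,x_q)^\top$.

The centered responses $y=(y_1,\ldots,y_p)^\top$ follow
$$
y_t=\sum_{j<t}f_{tj}(x)\,y_j+\epsilon_t,\qquad f_{tj}(x)=\sum_{k=0}^q\phi_{t,j,k}\,x_k. \tag{1}
$$
Let $T(x)$ be unit lower triangular with entries $-f_{tj}(x)$ below the diagonal. Let $D(x)$ be diagonal with entries $\sigma_t^2(x)=\mathrm{Var}(\epsilon_t\mid x)$. For conditionally uncorrelated errors, $\Sigma(x)=\mathrm{Cov}(y\mid x)$ satisfies
$$
\Sigma^{-1}(x)=T(x)^\top D^{-1}(x)T(x).
$$
The marginal covariance is $\mathrm{Cov}(y)=\mathbb E\,\Sigma(x)$. We collect all coefficients in $\phi$ and those of the $t$th regression in $\phi_t$. A covariate $k\ge1$ is *effective* if some $\phi_{t,j,k}\neq0$.

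Our examples are built by repeating one step. Fix $\rho>1$ and put $\theta=(1-1/\rho)^{1/2}$.

**Proposition 1.** *Suppose $y_1,\ldots,y_{t-1}$ have identity marginal covariance. Let $U$ be a linear combination of the $x_ky_j$ with $j<t$ that has variance $\tau$ and is uncorrelated with $y_1,\ldots,y_{t-1}$. For a gain $g$ with $g^2\tau\le\theta^2$, set*
$$
y_t=gU+\epsilon_t,\qquad \epsilon_t\sim N(0,1-g^2\tau),\qquad U'=U-g\tau\,y_t, \tag{2}
$$
*with $\epsilon_t$ independent of $x$ and the earlier errors. Then $y_1,\ldots,y_t$ have identity marginal covariance. Moreover, $U'$ is uncorrelated with all of them and has variance $\tau(1-g^2\tau)$.*

This follows at once from $\mathbb Ey_t^2=1$ and $\mathbb E(Uy_t)=g\tau$. The new equation has the form (1), and its error variance is at least $1/\rho$.

Start from $y_1\sim N(0,1)$ and $U_0=x_1y_1$, where $x_1$ has mean zero and variance one. With the largest permitted gain at every step, (2) becomes
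$$
y_{\ell+1}=\theta\rho^{(\ell-1)/2}U_{\ell-1}+\epsilon_{\ell+1},\qquad
U_\ell=U_{\ell-1}-\theta\rho^{-(\ell-1)/2}y_{\ell+1},\qquad \mathbb EU_\ell^2=\rho^{-\ell}. \tag{3}
$$
Each response reports the part of $x_1y_1$ that its predecessors have not explained. Step $\ell$ uses $\ell$ coefficients. Thus $s$ coefficients allow about $\sqrt{2s}$ steps, which leave a residual variance of order $\rho^{-\sqrt{2s}}$.

## 3 Estimation

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$. Fix $1\le s_g\le\min(s,q)$, and call $\phi$ *sparse* if it has at most $s$ nonzero entries and at most $s_g$ effective covariates. Our upper bounds use the best subset estimator
$$
\hat\phi\in\operatorname*{argmin}_{\phi\ \text{sparse}}\ \sum_{t=2}^p\sum_{i=1}^n\Big(y_{it}-\sum_{j<t}\sum_{k=0}^q\phi_{t,j,k}\,x_{ik}y_{ij}\Big)^2. \tag{4}
$$
It serves as a statistical benchmark. It uses $s$ and $s_g$, and we do not claim that it can be computed efficiently.

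The bound of Kim and Zhang (2026) is stated with failure probability $C_1e^{-C_2\Psi}$. We therefore measure difficulty by the minimax quantile (Ma, Verchand and Samworth, 2024). For a class $\Theta$ of distributions, it is
$$
\mathcal R(\Theta,\delta)=\inf_{\tilde\phi}\ \inf\Big\{R:\ \sup_{P\in\Theta}P\big(\|\tilde\phi-\phi\|^2>R\big)\le\delta\Big\},
$$
where $\tilde\phi$ ranges over all estimators.

## 4 Theoretical Properties

We use the following conditions.

**Assumption 1.** The covariates have mean zero and unit variances. For every unit vector $a\in\mathbb R^{q+1}$, $\mathbb E(a^\top\tilde x)^2\ge\kappa_0^{-1}$ and $\mathbb E(a^\top\tilde x)^4\le\kappa_0^2$.

**Assumption 2.** Given $x$, the errors are independent and centered, with $\sigma_t^2(x)\ge1/\rho$. For a constant $K\ge1$ and all real $v$, $\mathbb E(e^{v\epsilon_t}\mid x)\le e^{K^2v^2/2}$.

**Assumption 3.** $\mathrm{Var}(y_t)\le1$ for every $t$, and the eigenvalues of $\mathrm{Cov}(y)$ lie in $[\kappa_1^{-1},\kappa_1]$.

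**Assumption 4.** For every unit vector $a\in\mathbb R^{q+1}$, $\mathbb E\log(a^\top\tilde x)^2\ge-\kappa_2$.

Assumption 1 holds for standardized sub-Gaussian covariates with a well-conditioned covariance. The lower bound on the error variances is not among the conditions of Kim and Zhang (2026). Adding it shrinks the model and so strengthens our lower bounds. For standardized responses and constant error variances, it says that each regression in (1) has $R^2\le1-1/\rho$.

Assumption 4 is used only to identify the exact base of the exponential. Gaussian covariates that satisfy Assumption 1 also satisfy it, since then $P(|a^\top\tilde x|\le v)\le Cv$.

Fix any covariate distribution satisfying Assumption 1. Let $\Theta$ consist of the models (1) with sparse $\phi$ that satisfy Assumptions 2 and 3. Let $\Theta_1$ be the subclass with $\|\phi\|_\infty\le1$. Positive constants $c,C,A_1,A_2$ may depend on $\rho$, $K$, $\kappa_0$ and, under Assumption 4, on $\kappa_2$.

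**Theorem 1.** *There are $s_0$ and $\kappa_*$, depending only on $\rho$, with the following property. Suppose that Assumption 1 holds, $s\ge s_0$, $p\ge s^2$, $\delta\le1/4$ and $n\ge s\log(p/\delta)$. Then*

*(a)* $\mathcal R(\Theta,\delta)\ge c\,\rho^{\sqrt{2s}}\log(p/\delta)/n$;

*(b)* $\mathcal R(\Theta_1,\delta)\ge c\,s\log(p/\delta)/n$;

*(c)* $\mathcal R(\Theta_1,\delta)\ge c\,(s/\log s)^2\log(p)/n$, *provided that* $\kappa_1\ge\kappa_*$.

*The proofs use only models with Gaussian errors of constant variance in which $x_1$ is the sole effective covariate. In (a) and (b), these models have $\mathrm{Cov}(y)=I$.*

Theorem 1 contradicts Theorem 1 of Kim and Zhang (2026) if $\mathrm{Cov}(y_i)$ there is the marginal covariance and the constants do not depend on $s$. Take one Gaussian or symmetric binary covariate, $s=\lceil(\log n)^3\rceil$ and $p=s^2$. The total number of coefficients is polylogarithmic in $n$, so all their size conditions hold, and their bound tends to zero. Our bound (a) tends to infinity.

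Part (c) shows that their rate also fails with bounded coefficients, at a fixed confidence level. The models proving the $\log p$ terms share the same sparsity, so tuning with the true sparsity does not help.

The next result shows that (3) is extremal.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\mathrm{Var}(y_t)\le1$ for all $t$, and $\phi$ has at most $s$ nonzero entries. Put $\bar\rho=\rho$ if Assumption 4 holds and $\bar\rho=12\kappa_0^4\rho$ otherwise. Then, for all $p$ and $q$,*
$$
\mathbb E\|\Sigma^{-1}(x)\|\le2\rho\,(1+\kappa_0\|\phi\|^2)\le C\,\bar\rho^{\sqrt{2s}}.
$$

The proof combines two restrictions. A regression with $d$ coefficients has squared coefficient norm $O(\bar\rho^{\,d})$. Each further regression multiplies the accumulated squared norm by at most $\bar\rho$, in an averaged sense. A large norm therefore needs regressions of about $1,2,3,\ldots$ coefficients, as in (3).

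**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\phi$ is sparse, $\delta\le1/2$ and $n\ge A_1\{\Psi+\log(1/\delta)\}$. With probability at least $1-\delta$, the estimator (4) satisfies*
$$
\|\hat\phi-\phi\|^2\le C\ \mathbb E\|\Sigma^{-1}(x)\|\ \frac{\Psi+\log(1/\delta)}{n}.
$$

Theorem 3 identifies a condition that restores the rate $\Psi/n$: a bound on the *average* of $\|\Sigma^{-1}(x)\|$. This includes the conditional reading of the eigenvalue assumption, to which Theorem 1 does not apply. Under that condition, $n\gtrsim\Psi$ suffices and no restriction like $s=o(n^{1/6})$ is needed.

Combining the three theorems, and using $\|\phi\|^2\le s$ on $\Theta_1$, gives the main conclusion.

**Corollary 1.** *Suppose that Assumption 1 holds, $s\ge s_0$, $p\ge s^2$ and $n\ge A_2s\Psi$.*

*(a) We have*
$$
\mathcal R(\Theta_1,e^{-\Psi})\asymp \frac{s\,\Psi}{n},\qquad
\mathcal R(\Theta,e^{-\Psi})=e^{\xi\sqrt s}\,\frac{\Psi}{n}\quad\text{with }\ \xi\asymp1,
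$$
*where $s$ is sufficiently large in the second statement.*

*(b) Under Assumption 4,*
$$
\mathcal R(\Theta,e^{-\Psi})\asymp\rho^{\sqrt{2s}}\,\frac{\Psi}{n}.
$$

*(c) Under Assumption 4, let $\log(pq)=n^{o(1)}$ and $s\sim\frac{\zeta}{2}(\log_\rho n)^2$ for a fixed $\zeta>0$. For each fixed $\delta\le1/4$,*
$$
\mathcal R(\Theta,\delta)=n^{\sqrt\zeta-1+o(1)}.
$$
*Uniformly consistent estimation is therefore possible for $\zeta<1$ and impossible for $\zeta>1$.*

Parts (a) and (b) remain true with $C_1e^{-C_2\Psi}$ in place of $e^{-\Psi}$, for fixed $C_1,C_2$ and large $s$, with constants depending on $C_1,C_2$. Without covariates, Assumption 3 gives $\|\Sigma^{-1}\|\le\kappa_1$. The whole loss in Corollary 1 is thus caused by admitting one covariate.

## 5 A Numerical Example

The effect is visible in small models. Run (3) for $L$ steps with $\rho=2$, so that no regression explains more than half of the variance of its response. Append one more response, and regress it on $x_1y_1,y_2,\ldots,y_{L+1}$. The variance inflation factor of $x_1y_1$ in this regression is exactly $2^L$.

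| $L$ | responses | coefficients | variance inflation |
|---|---|---|---|
| 8 | 10 | 45 | 256 |
| 12 | 14 | 91 | 4,096 |
| 16 | 18 | 153 | 65,536 |

The regressors $y_2,\ldots,y_{L+1}$ are uncorrelated in every case. The inflated coefficient is the effect of the covariate on the link between the first and the last response. This is the type of quantity that a co-expression study aims to estimate.

## 6 Discussion

The marginal covariance of the responses can conceal the difficulty of a Cholesky covariance regression. Theorem 3 suggests examining the fitted subject-level precision matrices instead.

Several questions remain. Our rates are exact at the confidence level used by Kim and Zhang (2026). At a fixed confidence level with $q\le p$, the upper and lower bounds differ by a factor of order $s$ for $\Theta$ under Assumption 4, and of order $\log^2s$ for $\Theta_1$ when $\kappa_1\ge\kappa_*$. For discrete covariates we determine the order $\sqrt s$ of the exponent but not its constant. We do not know whether a polynomial-time estimator matches Theorem 3. Finally, our lower bounds concern the Cholesky coefficients, and we make no claim about the loss in estimating $\Sigma(x)$ itself.

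## Supplementary Materials

### S1. Proof of Theorem 1

Throughout this section, $s_0$ is taken large enough in terms of $\rho$.

#### S1.1 Reduction to a nearly collinear design

Consider a *base model* on $p_0\le s$ responses, with $\mathrm{Var}(y_t)\le1$ and Gaussian errors of constant variance at least $1/\rho$. Let
$$
V=\sum_{j\le p_0}\sum_{k\in\{0,1\}}u_{jk}\,x_ky_j
$$
have variance one and $d$ nonzero coefficients. Suppose that the base model has at most $s-rd$ nonzero coefficients, where $1\le r\le s$.

For $b\in\mathbb R^{p-p_0}$, define $P_b$ by appending the responses
$$
y_{p_0+j}=b_jV+\epsilon_{p_0+j},\qquad \epsilon_{p_0+j}\sim N(0,1-b_j^2).
$$
Let $\mathcal P$ consist of the $P_b$ for which $b$ has at most $r$ nonzero entries and $\|b\|_\infty^2\le\theta^2/s$. These models have at most $s$ nonzero coefficients and satisfy Assumption 2. The appended responses have variance one. Three further properties will be used.

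1. If $\|u\|_\infty^2\le s$, the appended coefficients are bounded by one.

2. If $r=1$, the base covariance is the identity, and $V$ is uncorrelated with the base responses, then $\mathrm{Cov}(y)=I$.

3. If the eigenvalues of the base covariance are bounded above and away from zero in terms of $\rho$, so are those of $\mathrm{Cov}(y)$.

To verify property 3, consider a linear combination with weights $\alpha$ on the base responses and $\alpha'$ on the new ones. Since $\|b\|\le1$, its standard deviation is at most $C(\|\alpha\|+\|\alpha'\|)$ and at least $c\|\alpha\|-\|\alpha'\|$. Because of the new errors, it is also at least $\|\alpha'\|/\sqrt\rho$. The two lower bounds together give $c'(\|\alpha\|+\|\alpha'\|)$.

**Lemma 1.** *Under the conditions of Theorem 1,*
$$
\mathcal R(\mathcal P,\delta)\ge c\,\|u\|^2\,\frac{r\log p+\log(1/\delta)}{n}.
$$

*Proof.* The coefficient vectors of $P_b$ and $P_{b'}$ are at distance $\|u\|\,\|b-b'\|$. Conditioning on $x$ and the base responses and using $\mathbb EV^2=1$, we get
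$$
\mathrm{KL}(P_b^n,P_0^n)=-\frac n2\sum_j\log(1-b_j^2)\le\frac{n\rho\|b\|^2}{2}. \tag{5}
$$
Put $c_0=\min(\theta^2,1/\rho)$.

Split the appended responses into $r$ disjoint blocks of size $h=\lfloor p/(2r)\rfloor\ge\sqrt p/3$, ignoring any remainder. Let $b$ have one nonzero entry in each block, equal to $\beta$, where $\beta^2=c_0\log(p)/(16n)$. Such $P_b$ belong to $\mathcal P$ and are indexed by $\{1,\ldots,h\}^r$.

A Hamming ball of radius $r/2$ contains at most $2^rh^{r/2}$ words. A greedy choice therefore gives
$$
N\ge(\sqrt h/2)^r\ge p^{r/8}\ge16
$$
vectors with pairwise $\|b-b'\|^2\ge r\beta^2$. By (5), each divergence is at most $\frac14\log N$. Fano's inequality shows that every test among these models has worst-case error probability at least
$$
1-\frac{\frac14\log N+\log2}{\log N}\ge\frac12.
$$
Hence $\mathcal R(\mathcal P,\delta)\ge r\beta^2\|u\|^2/4$. This proves the lemma when $\delta\ge1/16$.

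For $\delta<1/16$, also compare $b=0$ with a vector that has one nonzero entry, whose square is $c_0\log(1/\delta)/n$. The divergence is at most $\frac12\log(1/\delta)$. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), every test has worst-case error probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta>\delta$. Hence $\mathcal R(\mathcal P,\delta)\ge c_0\|u\|^2\log(1/\delta)/(4n)$. Averaging the two bounds completes the proof. ∎

#### S1.2 Part (a)

Run (3) for $L=\lfloor\sqrt{2s}\rfloor-2$ steps, and put $V=\rho^{L/2}U_L$. The base model has $L(L+1)/2$ nonzero coefficients and $V$ has $L+1$, for a total of $(L+1)(L+2)/2\le s$. The coefficient of $x_1y_1$ in $V$ is $\rho^{L/2}$, so $\|u\|^2\ge\rho^{\sqrt{2s}-3}$. Apply Lemma 1 with $r=1$, together with property 2.

#### S1.3 Part (b)

Let $y_1,\ldots,y_m$ be independent standard normal variables, independent of $x$, with $m\ge2$. Start from $U=x_1(y_1+\cdots+y_m)$, which has variance $\tau=m$ and is uncorrelated with these responses. Repeat Proposition 1 with the gain
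$$
g=\theta\min(1,1/\tau).
$$
Then $g^2\tau\le\theta^2$, $g\le1$ and $g\tau\le1$. All coefficients of $U$, and of the new regressions, thus remain bounded by one.

While $\tau\ge1$, each step lowers $\tau$ by $\theta^2$. Once $\tau<1$, each step raises $1/\tau$ by at least $\theta^2$. Stop when $\tau\le1/m$ for the first time, which takes at most $2\lceil m/\theta^2\rceil$ steps. At that point $\tau\ge1/(\rho m)$.

The base model and one appended regression use at most $C_\rho m^2$ coefficients, for a constant $C_\rho$. Take $m=\lfloor(s/C_\rho)^{1/2}\rfloor$ and $V=U/\sqrt\tau$. Then
$$
\|u\|^2\ge m/\tau\ge m^2\ge cs,\qquad \|u\|_\infty^2\le\rho m\le s.
$$
Apply Lemma 1 with $r=1$, together with properties 1 and 2.

#### S1.4 Part (c)

Here we need $V$ to have only $O(\log s)$ terms, so that many regressions can be perturbed. We obtain large gains by adding up many responses with small coefficients.

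Put $\gamma=(1-\theta^4)^{1/2}$ and $M_\ell=\lceil\gamma^{-2\ell}\rceil$. Start from $y_1\sim N(0,1)$ and $V_0=x_1y_1$. At stage $\ell=1,\ldots,L$, append $M_\ell+1$ responses,
$$
z_{\ell j}=\theta M_\ell^{-1/2}V_{\ell-1}+\epsilon_{\ell j}\quad(j\le M_\ell),\qquad
w_\ell=\theta\bar z_\ell+\nu_\ell .
$$
Here $\bar z_\ell=M_\ell^{-1/2}\sum_jz_{\ell j}$, and all new errors are independent $N(0,1/\rho)$. Then put $V_\ell=(V_{\ell-1}-\theta^2w_\ell)/\gamma$.

Write $\xi_\ell=M_\ell^{-1/2}\sum_j\epsilon_{\ell j}$ and $\omega_\ell=\theta\xi_\ell+\nu_\ell$. The variance of $\omega_\ell$ is $(1+\theta^2)/\rho=\gamma^2$, and
$$
\bar z_\ell=\theta V_{\ell-1}+\xi_\ell,\qquad
w_\ell=\theta^2V_{\ell-1}+\omega_\ell,\qquad
V_\ell=\gamma V_{\ell-1}-\theta^2\omega_\ell/\gamma. \tag{6}
$$
So $w_\ell$ is the step (2) with $\tau=1$ and $g=\theta^2$. By induction, $\mathbb EV_\ell^2=1$ and $y_1,w_1,\ldots,w_L$ have identity covariance. Also $\mathrm{Var}(z_{\ell j})\le1$.

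The variable $V_\ell$ has $\ell+1$ coefficients. The largest is that of $x_1y_1$, namely $\gamma^{-\ell}$. All regression coefficients are therefore bounded by one.

We next bound the eigenvalues of the base covariance. Rotate each block $(z_{\ell j})_j$ so that its first coordinate is $\bar z_\ell$. The other coordinates are independent $N(0,1/\rho)$ variables, independent of everything else. The response $y_1$ is uncorrelated with the rest, because $\mathbb Ex_1=0$. It remains to study
$$
Z=\sum_\ell\alpha_\ell\bar z_\ell+\sum_\ell\alpha'_\ell w_\ell .
$$
By (6), $\mathbb E(V_\ell V_j)=\gamma^{|\ell-j|}$. The first sum thus has standard deviation at most $C\|\alpha\|$, and the second has standard deviation $\|\alpha'\|$. Hence
$$
\|\alpha'\|-C\|\alpha\|\le\mathrm{sd}(Z)\le\|\alpha'\|+C\|\alpha\|.
$$
Now let $Z^*=\sum_\ell\alpha_\ell(\xi_\ell-\theta\nu_\ell)$. It is uncorrelated with $V_0$ and every $\omega_j$, and hence with every $V_j$ and $w_j$. It follows that $\mathbb E(ZZ^*)=\|\alpha\|^2/\rho$. Since $\mathrm{sd}(Z^*)=\gamma\|\alpha\|$, the Cauchy–Schwarz inequality gives $\mathrm{sd}(Z)\ge\|\alpha\|/\rho$. The eigenvalues are therefore bounded above and away from zero in terms of $\rho$ alone.

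The base model has $\sum_{\ell\le L}(\ell+1)M_\ell\asymp L\gamma^{-2L}$ nonzero coefficients. Choose the largest $L$ for which this number is at most $s/2$. Then $L\asymp\log s$ and $\gamma^{-2L}\asymp s/\log s$. For $V=V_L$,
$$
\|u\|^2\ge\|u\|_\infty^2=\gamma^{-2L},\qquad \gamma^{-2L}\le s.
$$
Apply Lemma 1 with $r=\lfloor s/(2L+2)\rfloor\asymp s/\log s$, together with properties 1 and 3. ∎

### S2. Proof of Theorem 2

We have $\|\Sigma^{-1}(x)\|\le\rho\|T(x)\|^2\le2\rho\{1+\|T(x)-I\|_F^2\}$. Assumption 1 gives $\mathbb E(a^\top\tilde x)^2\le\kappa_0\|a\|^2$, and the first inequality follows. It remains to prove $\|\phi\|^2\le C\bar\rho^{\sqrt{2s}}$.

Put $\eta=1/(12\kappa_0^4)$. For any matrix $A$ with $q+1$ columns, Assumption 1 and Minkowski's inequality give $\mathbb E\|A\tilde x\|^2\ge\|A\|_F^2/\kappa_0$ and $\mathbb E\|A\tilde x\|^4\le\kappa_0^2\|A\|_F^4$. By the Paley–Zygmund inequality,
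$$
P\big\{\|A\tilde x\|^2\ge\|A\|_F^2/(2\kappa_0)\big\}\ge3\eta. \tag{7}
$$

**Lemma 2.** *Suppose $\|A\tilde x\|^2\le W(x)^mH(x)$ almost surely, where $m\ge0$, $W,H\ge1$ and $\mathbb EW\le\rho$. Then $\|A\|_F^2\le C\bar\rho^{\,m}\,\mathbb EH$.*

*Proof.* The ratio $\|A\tilde x\|^2/\|A\|_F^2$ is a convex combination of terms $(a^\top\tilde x)^2$ with $\|a\|=1$. Under Assumption 4, concavity of the logarithm gives
$$
\log\|A\|_F^2-\kappa_2\le\mathbb E\log\|A\tilde x\|^2\le m\log\rho+\log\mathbb EH.
$$
In general, Markov's inequality shows that the event in (7) intersects $\{W\le\rho/\eta,\ H\le\mathbb EH/\eta\}$ with positive probability. Evaluating the hypothesis there proves the claim with $\bar\rho=\rho/\eta$. ∎

Multiply all responses by $\sqrt\rho$, which leaves $\phi$ unchanged. Now $\sigma_t^2(x)\ge1$, and $v_t(x)=\Sigma_{tt}(x)$ satisfies $v_t\ge1$ and $\mathbb Ev_t\le\rho$. Write $f_t=(f_{tj}(x))_{j<t}$, and let $d_t$ be the number of nonzero entries of $\phi_t$. With $\Sigma_{<t}$ the leading block of $\Sigma(x)$ of order $t-1$, model (1) gives
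$$
f_t^\top\Sigma_{<t}f_t\le v_t-1. \tag{8}
$$

*Step 1: one regression.* Suppose $d_t>0$. Let $J$ index the responses that enter regression $t$, and put $m=|J|\le d_t$.

The determinant of the submatrix $\Sigma_J(x)$ is the product, over $j\in J$, of the residual variance of $y_j$ on the earlier members of $J$, given $x$. Each factor is at least $\sigma_j^2(x)\ge1$. So $1/\lambda_{\min}(\Sigma_J)$ is at most the product of the other $m-1$ eigenvalues. By (8) and the arithmetic–geometric mean inequality,
$$
\|f_t\|^2\le\frac{v_t}{\lambda_{\min}(\Sigma_J)}\le\Big(\frac{v_t+\operatorname{tr}\Sigma_J}{m}\Big)^m\le e\,W^m,\qquad W=\frac{v_t+\sum_{j\in J}v_j}{m+1}.
$$
Lemma 2 yields
$$
\|\phi_t\|^2\le C\bar\rho^{\,d_t}. \tag{9}
$$

*Step 2: growth across regressions.* At most $2s$ responses are involved in a nonzero coefficient, and $T(x)$ acts as the identity on the others. Its leading block therefore satisfies
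$$
\|T_{<t}\|^2\le2s+\sum_{l<t}\|f_l\|^2.
$$
Since $\Sigma_{<t}\succeq I/\|T_{<t}\|^2$, inequality (8) gives
$$
\|f_t\|^2\le(v_t-1)\Big(2s+\sum_{l<t}\|f_l\|^2\Big). \tag{10}
$$

For any set $B$ of regressions, put $H=2s+\sum_{t\notin B}\|f_t\|^2$. Add the terms $\|f_t\|^2$, $t\in B$, to $H$ in increasing order of $t$. By (10), each addition multiplies the running total by at most $v_t$. Thus
$$
\sum_t\|f_t\|^2\le H\prod_{t\in B}v_t\le H\,W^{|B|},
$$
where $W$ is now the average of $v_t$ over $B$, or $1$ if $B$ is empty. Lemma 2 and (9) give
$$
\|\phi\|^2\le C\bar\rho^{\,|B|}\Big(2s+\sum_{t\notin B,\ d_t>0}\bar\rho^{\,d_t}\Big). \tag{11}
$$

*Step 3: choice of $B$.* Order the counts as $d_{(1)}\ge d_{(2)}\ge\cdots$, extended by zeros. Put $L=\lceil\sqrt{2s}\rceil+3$, so that $L(L-1)/2\ge s+L$. The partial sums
$$
G_h=\sum_{i\le h}\{d_{(i)}-(L-i)_+\},\qquad h\ge0,
$$
are eventually constant. Let $h$ maximize them, and put $r=(L-h)_+$. Then
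$$
0=G_0\le G_h\le s-\frac{L(L-1)}2+\frac{r(r-1)}2.
$$
It follows that $r(r-1)/2\ge L$. Hence $r=L-h>0$ and $2s\le L^2\le r^4$.

For $1\le j\le r$, the inequality $G_{h+j}\le G_h$ gives
$$
j\,d_{(h+j)}\le\sum_{i=1}^jd_{(h+i)}\le\sum_{i=1}^j(r-i).
$$
So $d_{(h+j)}\le r-j/2$. All later counts are at most $r/2$, and at most $s\le r^4$ of them are nonzero.

Let $B$ consist of the nonzero regressions among those with the $h$ largest counts. The bracket in (11) is at most
$$
r^4+\bar\rho^{\,r}\sum_{j\ge1}\bar\rho^{-j/2}+r^4\bar\rho^{\,r/2}\le C\bar\rho^{\,r}.
$$
Therefore $\|\phi\|^2\le C\bar\rho^{\,h+r}=C\bar\rho^{\,L}\le C'\bar\rho^{\sqrt{2s}}$. ∎

### S3. Proof of Theorem 3

We combine the usual analysis of best subset regression (Raskutti, Wainwright and Yu, 2011) with the small-ball method (Koltchinskii and Mendelson, 2015). This avoids tail conditions on the interactions, which can be polynomials of high degree in $x$.

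Put $\Lambda=\mathbb E\|\Sigma^{-1}(x)\|$ and $\Delta=\hat\phi-\phi$. Let $Z_t$ be the design matrix of regression $t$, and let $e_t\in\mathbb R^n$ be its error vector.

The support of $\Delta$ belongs to the family $\mathcal M$ of supports with at most $2s$ entries and at most $2s_g$ effective covariates. Once two sets of $s_g$ covariates are chosen, at most $2sp^2$ coordinates are available. Hence
$$
|\mathcal M|\le(eq/s_g)^{2s_g}(ep^2)^{2s}\le e^{4\Psi}.
$$

*Step 1: prediction error.* For $S\in\mathcal M$, let $\Pi_{t,S}$ project onto the columns of $Z_t$ selected by $S$. Optimality in (4) gives $\sum_t\|Z_t\Delta_t\|^2\le2\sum_te_t^\top Z_t\Delta_t$. By the Cauchy–Schwarz inequality,
$$
\sum_t\|Z_t\Delta_t\|^2\le4\max_{S\in\mathcal M}\sum_t\|\Pi_{t,S}e_t\|^2.
$$

Condition on the covariates and on $e_1,\ldots,e_{t-1}$, which fixes $\Pi=\Pi_{t,S}$. Let $g$ be an independent standard normal vector, as in Hsu, Kakade and Zhang (2012). Assumption 2 gives
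$$
\mathbb E\exp\Big(\frac{\|\Pi e_t\|^2}{4K^2}\Big)=\mathbb E\exp\Big(\frac{g^\top\Pi e_t}{\sqrt2K}\Big)\le\mathbb E\exp\Big(\frac{\|\Pi g\|^2}4\Big)=2^{\operatorname{rank}(\Pi)/2}.
$$
Iterating over $t$ bounds the exponential moment of $\sum_t\|\Pi_{t,S}e_t\|^2/(4K^2)$ by $2^s\le e^\Psi$. A union bound over $\mathcal M$ shows that, with probability at least $1-\delta/2$,
$$
\sum_t\|Z_t\Delta_t\|^2\le16K^2\{5\Psi+\log(2/\delta)\}. \tag{12}
$$

*Step 2: a small-ball bound.* Let $A\in\mathbb R^{p\times(q+1)}$ have $\|A\|_F=1$. By (7) and Markov's inequality, with probability at least $2\eta$ we have both $\|A\tilde x\|^2\ge1/(2\kappa_0)$ and $\|\Sigma^{-1}(x)\|\le\Lambda/\eta$. On that event,
$$
\mathrm{Var}(y^\top A\tilde x\mid x)\ge\frac{\eta}{2\kappa_0\Lambda}.
$$
Given $x$, the variable $y^\top A\tilde x$ is a linear combination of the errors. By Assumption 2, its fourth moment is at most $16K^4\rho^2$ times its squared variance. The Paley–Zygmund inequality, applied conditionally, gives
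$$
P\Big\{(y^\top A\tilde x)^2\ge\frac{\eta}{4\kappa_0\Lambda}\Big\}\ge\pi_0,\qquad \pi_0=\frac{\eta}{32K^4\rho^2}. \tag{13}
$$

*Step 3: uniformity.* Fix $t$ and $S$, and let $A$ range over unit matrices supported on the regressors that $S$ selects in regression $t$. The events in (13) are unions of two half-spaces in at most $2s$ dimensions, so their VC dimension is at most $Cs$.

For such a class, empirical and true probabilities differ uniformly by at most $C\{(s+v)/n\}^{1/2}$ with probability at least $1-e^{-v}$. This follows from Vershynin (2018, Section 8.3) and the bounded differences inequality. There are at most $e^{5\Psi}$ pairs $(t,S)$, so we take $v=5\Psi+\log(2/\delta)$. For $A_1$ large enough, the difference is at most $\pi_0/2$.

Hence, with probability at least $1-\delta/2$, simultaneously for all $t$,
$$
\frac{\|Z_t\Delta_t\|^2}{n}\ge\frac{\pi_0\,\eta}{8\kappa_0\Lambda}\,\|\Delta_t\|^2.
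$$
Summing over $t$ and using (12) proves the theorem. ∎
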